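# SPURIOUS MINIMA IN SPARSE KRONECKER COVARIANCE ESTIMATION FROM ONE SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gaussian likelihood of a Kronecker product covariance has no spurious local optima. We ask whether an ℓ₁ penalty creates them on typical data from a sparse, well-conditioned model. For one $p\times q$ data matrix with $p\asymp q$, we prove that it does, with high probability, in every such model of bounded degree. If the column variances are equal, as for white noise, each column has its own spurious local minimum. This minimum turns the column into a false hub, has relative error at least $p^{1-\gamma}$ for any prescribed small $\gamma>0$, and lies in a set that traps the penalized flip-flop (FFP) algorithm. For square data the result covers penalties of the usual order $\sqrt{\log p/p}$. The minima come from pairs of oblique reflections that leave the data matrix unchanged.

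***Index Terms***— Kronecker product, graphical lasso, flip-flop algorithm, spurious local minima, dual certificate

## 1. INTRODUCTION

A $p\times q$ data matrix with correlated rows and columns is often modeled as

$$Z=A_0^{1/2}GB_0^{1/2},\tag{1}$$

where $G$ has i.i.d. standard normal entries. The precision matrix of $\mathrm{vec}(Z^T)$ is $\Theta_0=X_0\otimes Y_0$, with $X_0=A_0^{-1}$ and $Y_0=B_0^{-1}$. Tsiligkaridis and Hero [1] estimate it by restricting the graphical lasso to Kronecker products. For one sample their objective is

$$J(X,Y)=\mathrm{tr}(XZYZ^T)-q\log\det X-p\log\det Y+\lambda|X|_1|Y|_1 .\tag{2}$$

Their FFP algorithm starts from some $X$ and minimizes $J$ alternately over $Y$ and $X$. Their consistency theorem assumes that it reaches the global minimum.

Without the penalty, the objective is geodesically convex [2], so its local minima are global. For closely related penalized objectives, rates are known for finitely many iterations from a suitable start [3, 4] and for one local minimizer near the truth [5]. Zhou [6] showed that a single matrix suffices to estimate sparse factors, using two convex programs with penalties of order $\sqrt{\log p/p}$. Allen and Tibshirani [7], who fit a single matrix with additive penalties, remark that ℓ₁ penalties may produce many stationary points. We know of no earlier proof that spurious minima occur on data drawn from the model.

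This paper makes two contributions. First, we show that (2) typically has spurious local minima, at least $q$ of them for equal column variances, and we find their height to first order (Theorem 1). Second, we deduce that FFP has a saddle point among its fixed points (Theorem 2).

We start from the familiar fact that the likelihood is unchanged, up to determinant terms, by any pair $(L,R)$ with $LZR^T=Z$ [8, 9]. We find pairs with $\det L,\det R<0$ that raise the penalty by a factor of only $1+O(1/\sqrt{\log p})$. We then prove that the penalty forms a barrier around the resulting models.

## 2. NOTATION

We write $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms and $\|\cdot\|$ for the Euclidean or spectral norm. The norms $\|w\|_A=(w^TA_0w)^{1/2}$ and $\|w\|_*=(w^TX_0w)^{1/2}$ are dual. The vector $[w]_\theta$ is $w$ clipped entrywise to $[-\theta,\theta]$, and $w_E$ is $w$ set to zero outside $E$. The trace divided by the dimension is $\tau$. Scalar functions act on symmetric matrices through their eigenvalues. The matrices $X,Y$ are always positive definite, and

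$$H=X-X_0,\qquad K=Y-Y_0 .$$

The *width* of a set is the expected supremum of its inner products with a standard Gaussian vector. We use three standard facts [10, 11].

* **(G1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean, or its median, by more than $s$ with probability at most $2e^{-s^2/2}$.
* **(G2)** (Sudakov–Fernique) A 1-Lipschitz map does not increase width.
* **(G3)** (Gordon) For a set $T$ of unit vectors, $\mathbb E\inf_{w\in T}\|G^Tw\|\ge\sqrt q-1-\mathrm{width}(T)$.

## 3. ONE-SAMPLE FRAMEWORK

### 3.1. Assumptions

Fix $\kappa\ge2$ and $0<\gamma<1/2$. Assume that $p/q$ and all eigenvalues of $A_0,B_0$ lie in $[1/\kappa,\kappa]$, and that each row of $X_0,Y_0$ has at most $\kappa$ nonzero entries. Let $M$ be a large constant if $p=q$, and let $M=5\log p$ otherwise. Assume

$$C_0\lambda_0\le\lambda\le p^{-\gamma},\qquad \lambda_0=M\sqrt{\log p/p},\tag{3}$$

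where $C_0=C_0(\kappa,\gamma)$ is large.

Call column $k$ *dominant* if $|(B_0)_{jk}|\le(1-\kappa^{-2})(B_0)_{kk}$ for all $j\ne k$. The eigenvalue bound gives $|(B_0)_{jk}|\le\frac12((B_0)_{jj}+(B_0)_{kk})-1/\kappa$. Hence a column of largest variance is always dominant. All columns are dominant if $B_0$ is diagonal or has constant diagonal.

In the proofs we fix a dominant $k$ and rescale $A_0,B_0$ reciprocally so that $(B_0)_{kk}=1$. The positive constants $c,C$ depend only on $\kappa$, and $p$ is large. "W.h.p." means with probability $1-O(p^{-2})$. We choose, in this order, a small $\eta\le\gamma/12$, a small $\epsilon\le\kappa^{-2}/2$, a large $\Gamma$, and $C_0$. Put

$$\delta=p^{-\eta},\qquad\Lambda=\delta^{-1/10}.$$

Thus $\lambda\le\delta^{12}$ and $p^{-1/6}\le\delta^2$.

### 3.2. Likelihood Bounds

Let $\tilde X=A_0^{1/2}XA_0^{1/2}$ and $\tilde Y=B_0^{1/2}YB_0^{1/2}$, with truncations $\bar X=\min(\tilde X,M)$ and $\bar Y=\min(\tilde Y,M)$. Define

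$$Q(P,P')=\frac{\mathrm{tr}(PGP'G^T)}{pq},\qquad F=Q(\tilde X,\tilde Y)-\tau\log\tilde X-\tau\log\tilde Y.$$

Then $J=pqF+\lambda|X|_1|Y|_1+\text{const}$. Let $\mathcal C$ contain the pairs for which each of $H,K$ is a sum of two symmetric matrices, one of ℓ₁ norm at most $\delta p$ and one of rank at most $p^{1/4}$.

**Lemma 1.** *W.h.p., $\Psi:=\sup_{\mathcal C}|Q(\bar X,\bar Y)-\tau\bar X\,\tau\bar Y|\le C\lambda_0\delta$.*

*Proof.* If $|f(s)-f(s')|\le|\psi(s)-\psi(s')|$ on the spectra of symmetric $P,P'$, then expanding in their eigenbases gives $\|f(P)-f(P')\|_F\le\|\psi(P)-\psi(P')\|_F$.

Take $\psi(s)=M^3/((s+M)^2+M^2)$. This function is 1-Lipschitz with values in $(0,M]$. It decreases on $[0,\infty)$, and $|\psi'|\ge1/7$ on $[0,M]$. So $\bar X$ is a 7-Lipschitz function of $\psi(\tilde X)$. A rank-$m$ change of $P$ changes $\psi(P)$ by a matrix of rank at most $2m$ and norm at most $M$. By (G2), the set of all $\bar X$ therefore has width at most

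$$C\delta p\sqrt{\log p}+CMp^{3/4}\le C\delta p\sqrt{\log p}.$$

The same holds for $\bar Y$.

Symmetrizing with an independent copy $G'$, and using the independence of $G+G'$ and $G-G'$, gives the standard decoupling bound

$$\mathbb E\Psi\le\frac2{pq}\,\mathbb E\sup_{\mathcal C}|\langle\bar XG\bar Y,G'\rangle|.$$

Given $G$, the map $(\bar X,\bar Y)\mapsto\bar XG\bar Y$ is $2M\|G\|$-Lipschitz, and its range contains $G$. Hence (G2) gives

$$\mathbb E\Psi\le Cp^{-2}\big(p+M\sqrt p\,\delta p\sqrt{\log p}\big)\le C\lambda_0\delta.$$

Finally, $\Psi$ is $CM^2/p$-Lipschitz on the ball $\|G\|_F\le2\sqrt{pq}$, which contains $G$ w.h.p. Apply (G1) to $\Psi$ composed with the projection onto this ball. □

Call a pair in $\mathcal C$ *admissible* if $|H|_1,|K|_1\le p$ and

$$|\tau\bar X-\tau\bar Y|\le p^{-1/2}.\tag{4}$$

Condition (4) fixes the relative scale of the two factors.

**Lemma 2.** *W.h.p., every admissible pair has $F\ge1-C\lambda_0\delta$. If also $F\le1+\delta^{10}$, then*

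$$|x^TXZYy|\le\delta^2p^2\quad\text{whenever }|x|_\infty,|y|_\infty\le2,\tag{5}$$

$$|X|_1\ge|X_0|_1+|H|_1-C\delta^2p,\qquad|Y|_1\ge|Y_0|_1+|K|_1-C\delta^2p.\tag{6}$$

*Proof.* Let $\phi(s)=s-1-\log s$ and $D=Q(\tilde X,\tilde Y)-Q(\bar X,\bar Y)\ge0$. By (4), $\tau\bar X\,\tau\bar Y\ge\tau\bar X+\tau\bar Y-1-1/p$. So Lemma 1 gives

$$F\ge1-C\lambda_0\delta+D+\sum_{P=\tilde X,\tilde Y}\tau\big[\phi(\min(P,M))-\log^+(P/M)\big].\tag{7}$$

We claim that

$$F\ge1-C\lambda_0\delta+\frac{\tau(\bar X-I)^2+\tau(\bar Y-I)^2}{4M}.\tag{8}$$

All eigenvalues of $\tilde X,\tilde Y$ are at most $Cp$, and $\phi(s)\ge(s-1)^2/(2M)$ for $s\le M$. If $p\ne q$, then $\log(Cp)\le\phi(M)/2$, and (8) follows from (7).

Suppose $p=q$. For $\sigma\ge M$, let $P_\sigma$ be the spectral projector of $\tilde X$ above $\sigma$, and let $P'_\sigma$ be that of $\tilde Y$ below $1/\sigma$. A unit vector $w$ in the range of $P_\sigma$ has $\sigma ww^T\preceq\tilde X$, and so

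$$\sigma|A_0^{-1/2}w|_1^2\le|X|_1\le Cp.$$

The unit vectors satisfying this bound have width at most $C\sqrt p\,\sigma^{-1/4}$. To see this, split an $N(0,A_0)$ vector into its clipping at $\sigma^{1/4}$ and the remainder, and pair each part with $A_0^{-1/2}w$. By (G1), (G3) and a union bound over dyadic $\sigma\le Cp$, w.h.p. all such vectors satisfy $\|G^Tw\|^2\ge p(1-C\sigma^{-1/4})$. This $C$ does not depend on $M$. Choose $M\ge e^2$ with $4CM^{-1/4}\le1$.

The range of $P_\sigma$ meets the kernel of $P'_\sigma G^T$ in dimension at least $\operatorname{rank}P_\sigma-\operatorname{rank}P'_\sigma$. Therefore

$$Q(P_\sigma,I-P'_\sigma)\ge\tau P_\sigma-C\sigma^{-1/4}\tau P_M-\tau P'_\sigma .$$

Since $\tilde X-\bar X=\int_M^\infty P_\sigma\,d\sigma$ and $\bar Y\succeq(I-P'_\sigma)/\sigma$, integration gives

$$Q(\tilde X-\bar X,\bar Y)\ge\tau\log^+(\tilde X/M)-\tau P_M-\tau\log^+\big((M\tilde Y)^{-1}\big).$$

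The symmetric bound holds for $Q(\bar X,\tilde Y-\bar Y)$, and $D$ is at least the sum of the two. Now (8) follows from (7) and the scalar inequality

$$\phi(\min(s,M))-1_{s>M}-\log^+\frac1{Ms}\ge\frac{(\min(s,M)-1)^2}{4M}.$$

Next assume $F\le1+\delta^{10}$. By (8), at most $C\delta^{10}p$ eigenvalues exceed $M$. Then (7) gives $D\le C\delta^{10}\log p$. In the eigenbases of $\tilde X,\tilde Y$, the inequality $(\sqrt s-\sqrt{s'})^2\le s-s'$ for $s\ge s'$ yields

$$\|\tilde X^{1/2}G\tilde Y^{1/2}-\bar X^{1/2}G\bar Y^{1/2}\|_F^2\le pqD.$$

As $\|G\|\le C\sqrt p$ w.h.p., we get $\|\tilde X^{1/2}G\tilde Y^{1/2}\|\le\delta^3p$. This proves (5), because $x^TXx,\ y^TYy\le Cp$.

For (6), use $|X_{ij}|\ge|(X_0)_{ij}|+|H_{ij}|-2\min(|(X_0)_{ij}|,|H_{ij}|)$. Let $W$ index the rows of $X$ with ℓ₁ norm at most $\delta^{-2}$. There are at most $C\delta^2p$ other indices, so the minima outside $W\times W$ sum to at most $C\delta^2p$. Write

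$$H=A_0^{-1/2}(\bar X-I)A_0^{-1/2}+N,$$

where $0\preceq N\preceq X$ and $\operatorname{rank}N\le C\delta^{10}p$. Since $\|N_{WW}\|\le\|X_{WW}\|\le\delta^{-2}$, (8) gives $\|H_{WW}\|_F\le C\delta^3\sqrt p$. The at most $\kappa p$ remaining minima thus sum to at most $C\delta^3p$. The proof for $Y$ is the same. □

## 4. REFLECTED MODELS

Put $z=Ze_k$, $d=X_0z$, $b=B_0e_k$ and $Z'=Z-zb^T$. Then $Z'$ is independent of $z$, and $Z'e_k=0$. For $t>0$ define

$$h_t=\arg\min_h\ \tfrac12\|h\|_A^2-z^Th+|h|_1/t,\qquad g(t)=\|h_t\|_A .$$

The optimality condition is

$$z=A_0h_t+s_t/t,\qquad|s_t|_\infty\le1,\qquad s_t^Th_t=|h_t|_1.\tag{9}$$

Thus $s_t/t$ is the $\|\cdot\|_*$-projection of $z$ onto the cube $[-1/t,1/t]^p$, and $g(t)$ is the distance from $z$ to that cube. In particular, $g$ is continuous and nondecreasing, and $\|s_t\|_*^2\le t^2z^Td$. Subtracting two instances of (9) gives

$$\|h_t-h_{t'}\|_A^2\le|1/t-1/t'|\,|h_t-h_{t'}|_1.\tag{10}$$

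Let $\beta_0=\sqrt{2/\pi}\sum_j(Y_0)_{jj}^{1/2}$, so $\beta_0\asymp p$.

**Lemma 3.** *There are $t_-<t_0<t_+$, all of order $(\log p)^{-1/2}$, with $t_-=(1-o(1))t_0$ and $t_+\ge(1+c\epsilon)t_0$, such that w.h.p. the following hold for all $t\in[t_-,t_+]$.*

1. *$\|Z\|\le C\sqrt p$; $|Z|_\infty,|d|_\infty\le C\sqrt{\log p}$; $z^Td\le2p$; and $|d|_1=(1+o(1))\mathbb E|d|_1\asymp p$.*
2. *$g(t_-)\asymp\Gamma\sqrt{\log p}$, $g(t_0)\ge c\log p$, and $g(t_+)\le\Lambda$.*
3. *There are disjoint sets $\mathcal I,\mathcal S$, determined by $z$ alone, with $|\mathcal I|\le\Lambda$. The entries of $s_t$ have modulus at most $1-\epsilon$ off $\mathcal I$ and at most $1/4$ on $\mathcal S$. The vector $x_t=(\operatorname{sign}d+s_t)_{\mathcal S}$ satisfies*
$$x_t^Td\ge|d|_1+tz^Td-\delta^2p.$$
4. *$|Z'^Th_t|_\infty\le Cg(t)\sqrt{\log p}$ and $|Z'^TX_0x_t|_\infty\le C\sqrt{p\log p}$.*
5. *Whenever $\|u\|_A=1$ and $|u|_1\le p^{1/10}$, the vector $a=Z^Tu$ satisfies*
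$$\big||Y_0a|_1-\beta_0\big|\le p^{5/6},\qquad|a^TY_0a-q|\le p^{5/6},\qquad\|a-[a]_{C\sqrt{\log p}}\|\le p^{1/3}.$$

*Proof.* Item 1 consists of standard Gaussian bounds.

*Item 2.* Let $\Delta(\theta)=\|z-[z]_\theta\|$, so that $g(t)\asymp\Delta(1/t)$. For $\theta\ge1$,

$$\mathbb E\Delta(\theta)^2\asymp\mu(\theta):=\theta^{-3}\sum_i\exp\big(-\theta^2/(2(A_0)_{ii})\big).$$

By (G1), for each fixed $\theta$, w.h.p. $\Delta(\theta)$ is within $C\sqrt{\log p}$ of its root mean square. Also $\mu(1)\asymp p$, and $-\log\mu$ has slope in $[c,C]$ as a function of $\theta^2$. Define $t_-,t_0,t_+$ by $\mu(1/t)=\Gamma^2\log p,\ \log^2p,\ p^{2\epsilon}$, respectively. The stated relations follow, with $g(t_+)\le Cp^\epsilon\le\Lambda$.

*Item 3.* At most $\Delta(\theta)^2$ entries of $z$ exceed $\theta+1$ in modulus. So at most $p^{C\epsilon}$ exceed $(1-2\epsilon)/t_+$, and at most $p^{1-c}$ exceed $1/(8t_+)$. For each $t$, at most $Cp^{2\epsilon}$ entries of $A_0h_t$ exceed $1/2$ in modulus. By (9), $h_t$ has at most $p^{C\epsilon}$ nonzero entries. By (10), it is then $p^{C\epsilon}$-Lipschitz in $t$.

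Take a grid of $p^{C\epsilon}$ values of $t$ that approximates every $A_0h_t$ within $1/2$. Let $\mathcal I$ contain the $i$ with $|z_i|>(1-2\epsilon)/t_+$, and those with $|(A_0h_t)_i|>1/2$ at some grid point. Let $\mathcal S=\{i\notin\mathcal I:|z_i|\le1/(8t_+)\}$. For small $\epsilon$ we have $|\mathcal I|\le\Lambda$, and (9) gives the bounds on $s_t$. Finally,

$$x_t^Td\ge|d|_1+tz^Td-t\,h_t^Tz-2|d_{\mathcal S^c}|_1.$$

The two subtracted terms total at most $\delta^2p$ for small $\eta$.

*Item 4.* Condition on $z$ and apply Gaussian tail bounds on a grid of $p^3$ values of $t$. Extend to all $t$ by the Lipschitz bound.

*Item 5.* For fixed $u$ we have $a\sim N(0,B_0)$. The functions $p^{-1/2}|Y_0a|_1$, $\|Y_0^{1/2}a\|$ and $\|a-[a]_{C\sqrt{\log p}}\|$ are $C$-Lipschitz, with means $\beta_0/\sqrt p$, $\sqrt q+O(1)$ and $O(1)$. Keeping the $\lceil p^{3/5}\rceil$ largest entries changes $u$ by at most $p^{-1/5}$. So every allowed $u$ is within $Cp^{-1/5}$ of a fixed set of $\exp(Cp^{3/5}\log p)$ vectors of unit $A$-norm. By (G1) and item 1, all three functions deviate from their means by at most $Cp^{3/10}\sqrt{\log p}$, uniformly in $u$. □

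From now on we assume the events of Lemmas 1–3. Note that $h_t$ is supported on $\mathcal I$. For nonnegative arguments define the increasing functions

$$\alpha(t)=2|d|_1t+(z^Td)t^2,\qquad\beta(r)=2\beta_0r+qr^2 .$$

For $t\in[t_-,t_+]$, write $h=h_t$, $g=g(t)$, $\xi=t/|h|_1$ and $a=Z^Th/g$. The *reflected model* is $X_t=L^TX_0L$, $Y_t=R^TY_0R$, where

$$L=I-\xi zh^T,\qquad R=I-g^{-1}ae_k^T .$$

**Lemma 4.** *We have $F(X_t,Y_t)\le1+C\lambda_0\delta$, $\ |X_t-X_0|_1\le\alpha(t)$, and $|Y_t-Y_0|_1\le\beta(1/g)+C\delta^2p$.*

*Proof.* By (9), $h^Tz=g^2+1/\xi$. Hence

$$LZR^T=(I-\xi zh^T)(I-g^{-2}zh^T)Z=Z,\qquad\det L=1/\det R=-\xi g^2.$$

So $F(X_t,Y_t)=Q(I,I)+O(\log p/p)$, and Lemma 1 applies. The other two bounds follow from item 5 of Lemma 3 and

$$\begin{aligned}X_t-X_0&=-\xi(hd^T+dh^T)+\xi^2(z^Td)hh^T,\\ Y_t-Y_0&=-g^{-1}(e_ka^TY_0+Y_0ae_k^T)+g^{-2}(a^TY_0a)e_ke_k^T.\end{aligned}\tag{11}$$

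□

## 5. DUAL CERTIFICATES

The reflected models trade the cost $\alpha(t)$ in one factor against the cost $\beta(1/g(t))$ in the other. We now show that no pair with a good likelihood in a surrounding region can do appreciably better.

For a pair $(X,Y)$, set

$$\rho_X=\sum_{i,j\notin\mathcal I}|H_{ij}|,\qquad\rho_Y=\sum_{i,j\ne k}|K_{ij}|,$$

$$t=\max\{t_-,\ \alpha^{-1}(|H|_1-\epsilon\rho_X)\},\qquad r=\beta^{-1}(|K|_1-\epsilon\rho_Y/2).$$

The set $\mathcal N=\{j:|b_j|>1/8\}$ contains $k$ and has at most $C$ elements. When $t\le t_+$, put $x=x_t$ and $u=-Hx$. When also $u\ne0$, put

$$a=\frac{Z^Tu}{\|u\|_A},\quad f=([ra]_\epsilon)_{\mathcal N^c},\quad y=f+([pY_0a]_1)_{\mathcal N^c},\quad v=-Ky,\quad\nu=b^Tv .$$

All of these depend continuously on $(X,Y)$. Let $\Omega$ be the set of pairs satisfying (4) and

$$\rho_X+\rho_Y\le\delta p,\quad t\le t_+,\quad r\le\frac1{2g(t_-)},\quad\|u\|_A\ge\frac p{\Lambda^2},\quad\nu\ge\frac p{\Lambda^2}.\tag{12}$$

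Pairs in $\Omega$ are admissible, since the rows and columns omitted from $\rho_X,\rho_Y$ form matrices of rank at most $2\Lambda$.

The first four conditions in (12) give $|u|_1/\|u\|_A\le2\Lambda^2$, so item 5 of Lemma 3 applies to $a$. For $\Gamma\ge C/\epsilon$ it gives $\|f-ra\|\le Cp^{1/3}$. Hence, with $w=e_k+f$,

$$a^TY_0y\ge\beta_0+qr-C\delta^2p,\qquad w^TY_0w\le qr^2+C\delta^2p.\tag{13}$$

**Lemma 5.** *If $(X,Y)\in\Omega$ and $F\le1+\delta^{10}$, then*

$$\|u\|_A\ge cp/\Lambda,\qquad\nu\ge cp/\Lambda,\qquad r\ge1/g(t)-o(\delta).$$

*Proof.* Write $s=s_t$, $h=h_t$ and $g=g(t)$.

*First certificate.* Let $U=ss^T-sx^T-xs^T$. If neither index is in $\mathcal S$, then $U_{ij}=s_is_j$. If only $j$ is, then $U_{ij}=-s_i\operatorname{sign}d_j$. If both are, then $|U_{ij}|\le9/16$. So $|U|_\infty\le1$, and $|U_{ij}|\le1-\epsilon$ for $i,j\notin\mathcal I$. Thus

$$s^THs+2s^Tu=\langle H,U\rangle\le|H|_1-\epsilon\rho_X\le\alpha(t).$$

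Positivity of $X$ gives $s^THs\ge-\|s\|_*^2\ge-t^2z^Td$. Therefore

$$s^Tu/t\le|d|_1+tz^Td\le x^Td+\delta^2p.\tag{14}$$

*Second certificate.* Let $V=ww^T-by^T-yb^T$. Then $V_{kk}=1$, and $|V_{kj}|=|f_j-y_j|\le1$ for $j\ne k$. Now let $i,j\ne k$. If one of them is in $\mathcal N$, dominance gives $|V_{ij}|\le(1-\kappa^{-2})(1+\epsilon)$. Otherwise $|V_{ij}|\le\epsilon^2+(1+\epsilon)/4$. Both bounds are at most $1-\epsilon$, so

$$w^TKw+2\nu=\langle K,V\rangle\le|K|_1-\epsilon\rho_Y=\beta(r)-\epsilon\rho_Y/2.$$

Positivity of $Y$ and (13) give

$$\nu\le r(\beta_0+qr)-\epsilon\rho_Y/4+C\delta^2p.\tag{15}$$

*Coupling the factors.* Write $Zv=\nu z+\zeta$, where $\zeta=Z'v$. Since $x$ vanishes on $\mathcal I$ and $y_k=0$, we have $|u_{\mathcal I^c}|_1\le2\rho_X$ and $\sum_{j\ne k}|v_j|\le2\rho_Y$. Lemma 3 and $Z'e_k=0$ then give

$$|\zeta|_\infty\le C\rho_Y\sqrt{\log p},\qquad|h^T\zeta|\le Cg\rho_Y\sqrt{\log p},\qquad|x^TX_0\zeta|\le C\rho_Y\sqrt{p\log p}.$$

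Also $|x^TX_0ZY_0y|\le Cp^{3/2}$ and $|u_{\mathcal I^c}^T\zeta|\le C\delta^2p^2\sqrt{\log p}$. Expand

$$x^TXZYy=(X_0x-u)^TZ(Y_0y-v)$$

and use (5) and (13). This yields

$$\nu\,x^Td+\|u\|_A(\beta_0+qr)\le u^T(\nu z+\zeta_{\mathcal I})+\Lambda\delta^2p^2.\tag{16}$$

The left side is at least $c\nu p$. Since $\rho_Y\le\nu$, the right side is at most $C\nu|u|_1\sqrt{\log p}+o(\nu p)$. So $|u|_1\ge cp/\sqrt{\log p}$. All but $2\delta p$ of this mass lies on the at most $\Lambda$ coordinates of $\mathcal I$. Hence $\|u\|_A\ge cp/\Lambda$.

Next substitute $z=s/t+A_0h$ in (16). Use (14) to cancel $\nu x^Td$, noting that $\nu\le2p$, and divide by $\|u\|_A$. We obtain

$$\beta_0+qr\le\|\nu A_0h+\zeta_{\mathcal I}\|_*+C\Lambda^3\delta^2p .$$

The square of the norm is $\nu^2g^2+2\nu h^T\zeta+\|\zeta_{\mathcal I}\|_*^2$. So the norm is at most $\nu g+h^T\zeta/g+\|\zeta_{\mathcal I}\|_*^2/(2\nu g)$, and

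$$\beta_0+qr\le\nu g+C\rho_Y\sqrt{\log p}+C\Lambda^4\delta^2p.\tag{17}$$

As $g\le\Lambda$, this gives $\nu\ge cp/\Lambda$.

Finally insert (15) into (17). Since $g\ge c\Gamma\sqrt{\log p}$, the coefficient of $\rho_Y$ is negative for $\Gamma\ge C/\epsilon$. Hence $(\beta_0+qr)(1-gr)\le C\Lambda^4\delta^2p=o(\delta p)$, which proves the last claim. □

## 6. CONVERGENCE ANALYSIS

### 6.1. Spurious Local Minima

**Theorem 1.** *Under the assumptions of Section 3.1, the following holds with probability $1-O(1/p)$. There are pairwise disjoint sets $\mathcal W_k$, one for each dominant column $k$, such that:*

1. *$\mathcal W_k$ is relatively open and closed in a sublevel set of $J$, and it contains a local minimizer of $J$.*
2. *For a nonempty open set of initial matrices, all FFP iterates lie in $\mathcal W_k$.*
3. *At every $(X,Y)\in\mathcal W_k$, row $k$ of $Y$ has at least $p^{1-\gamma}$ nonzero entries, and*
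$$\|X\otimes Y-\Theta_0\|_F\ge p^{1-\gamma}\|\Theta_0\|_F .$$
4. *On $\mathcal W_k$, the excess $J(X,Y)-J(X_0,Y_0)$ is positive and of order $\lambda pq/\sqrt{\log p}$. For $A_0=I$ and $B_0=I$ it equals*
$$(2+o(1))\frac{\lambda pq}{\sqrt{\pi\log p}}.$$

*Each $\mathcal W_k$ is invariant under $(X,Y)\mapsto(\chi X,Y/\chi)$, $\chi>0$. Thus $J$ has at least one non-global local minimum, and at least $q$ with distinct products $X\otimes Y$ if $B_0$ is diagonal or has constant diagonal.*

*Proof.* By a union bound it suffices to treat one $k$.

*Step 1: the best reflection.* Let

$$\Pi(t,r)=(|X_0|_1+\alpha(t))(|Y_0|_1+\beta(r)).$$

Let $t_*$ minimize $\Pi(t,1/g(t))$ on $[t_-,t_+]$, and call the minimum $\Pi_*$. For $t,r=o(1)$,

$$\Pi(t,r)-\Pi(0,0)=(2+o(1))\big(|d|_1|Y_0|_1\,t+\beta_0|X_0|_1\,r\big),\tag{18}$$

and both coefficients have order $p^2$. Recall that $1/g(t_0)=o(t_0)$ and $t_-=(1-o(1))t_0$. Comparing with $t_0$ shows that, for $t\in[t_-,t_+]$ and $0\le r=o(1)$,

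$$\Pi(t,r)\le\Pi_*+\delta p^2\quad\Longrightarrow\quad t=(1+o(1))t_0,\quad r=o(t_0).\tag{19}$$

In particular $1/g(t_*)=o(t_0)$.

We check that the reflected model $(X_*,Y_*)$ at $t_*$ lies in $\Omega$. Its whitened factors differ from $I$ by rank at most two, which gives (4). By (11) and Lemma 4, it has $\rho_X=\rho_Y=0$, $t\le t_*$ and $r=o(t_0)$. Evaluate $h,g,\xi$ at $t_*$. Then $u=\xi(x^Td)h$, so $\|u\|_A\ge ct_*p/\sqrt\Lambda$. Also $v=g^{-1}(a^TY_0y)e_k$, so $\nu\ge cp/\Lambda$ by (13).

*Step 2: the barrier.* Put $J_*=J(X_*,Y_*)+1$ and $\mathcal K=\Omega\cap\{J\le J_*\}$. This set is compact, because the factors are bounded on $\Omega$ and $J\le J_*$ bounds their determinants from below. On $\mathcal K$, Lemma 4 gives

$$pq(F-1)+\lambda|X|_1|Y|_1\le\lambda\Pi_*+C\lambda_0\delta p^2+C\lambda\delta^2p^2.\tag{20}$$

So $F\le1+C\lambda\le1+\delta^{10}$, and Lemmas 2 and 5 apply.

Lemma 5 and $r\le1/(2g(t_-))$ rule out $t=t_-$. Hence $|H|_1=\alpha(t)+\epsilon\rho_X$. Combining (6), (20) and $F\ge1-C\lambda_0\delta$, we get

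$$\Pi(t,r)+c\epsilon p(\rho_X+\rho_Y)\le\Pi_*+(C/C_0+o(1))\delta p^2.$$

On the other hand, Lemma 5 gives

$$\Pi(t,r)\ge\Pi(t,1/g(t))-o(\delta p^2)\ge\Pi_*-o(\delta p^2).\tag{21}$$

For large $C_0$ it follows that $\rho_X+\rho_Y\le\delta p/2$ and that (19) applies. Together with Lemma 5, this shows that **all five inequalities in (12) are strict on $\mathcal K$**.

*Step 3: items 1 and 2.* Let

$$\mathcal W_k=\{(\chi X,Y/\chi):(X,Y)\in\mathcal K,\ \chi>0\}.$$

This is a closed subset of $\{J\le J_*\}$. At a point of $\mathcal K$, the difference inside (4) is strictly increasing in $\chi$ near $1$, since $\tilde X$ has eigenvalues below $M$. A small rescaling therefore moves the point into the interior of $\Omega$. So $\mathcal W_k$ is also relatively open in $\{J\le J_*\}$, and a minimizer of $J$ on $\mathcal K$ is a local minimizer of $J$.

If $X^{(0)}$ is near $X_*$, then $(X^{(0)},Y_*)\in\mathcal W_k$. We may regard this pair as the starting point of FFP, because its first update does not use an initial $Y$. Each update changes one factor, and $J$ is convex in that factor. The segment joining consecutive iterates therefore stays in $\{J\le J_*\}$, and hence in $\mathcal W_k$.

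*Step 4: items 3 and 4.* Take $(X,Y)\in\mathcal K$, and let $E$ be the support of row $k$ of $Y$. Since $v_k\ge\nu-2\rho_Y\ge cp/\Lambda$ and $|(Y_0y)_k|\le C$, Cauchy–Schwarz gives

$$cp^2/\Lambda^2\le(e_k^TYy_E)^2\le Y_{kk}\,y_E^TYy_E\le Y_{kk}(C|E|+4\delta p).$$

As $Y_{kk}\le Cp$ and $|E|\le q$, both $|E|$ and $Y_{kk}$ are at least $cp/\Lambda^2$. Every other diagonal entry of $Y$ is at most $C+\delta p$. So the largest diagonal entry identifies $k$, and the sets $\mathcal W_k$ are disjoint.

Similarly, $cp^2/\Lambda^2\le\|Xx\|^2\le\|X\|\,x^TXx\le Cp\|X\|$. Hence $\|X\otimes Y\|\ge cp^2/\Lambda^4$, while $\|\Theta_0\|_F\le Cp$. Since $\Lambda^4=o(p^\gamma)$, item 3 follows.

By Lemmas 1 and 2, (20) and (21),

$$J(X,Y)-J(X_0,Y_0)=\lambda(\Pi_*-\Pi(0,0))+O(\lambda\delta p^2).$$

By (18) and (19), this equals $(2+o(1))\lambda|d|_1|Y_0|_1t_0$. For white noise, $|d|_1\sim p\sqrt{2/\pi}$, $|Y_0|_1=q$ and $t_0\sim(2\log p)^{-1/2}$. This proves item 4. □

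The same penalty also admits a local minimizer near the truth. Among admissible pairs with $|H|_1+|K|_1\le\delta p$, Lemma 2 shows that $J\le J(X_0,Y_0)$ forces $|H|_1+|K|_1\le\delta p/2$. As in Step 3, the minimizer over these pairs is a local minimizer of $J$.

### 6.2. Saddle Points

Replacing the sample covariance $\hat S$ by the positive definite matrix $\hat S+\omega I$ adds $\omega\,\mathrm{tr}X\,\mathrm{tr}Y$ to $J$.

**Theorem 2.** *On the event of Theorem 1, for $\omega=0$ and for all sufficiently small $\omega>0$, FFP has a fixed point that is neither a local minimizer nor a local maximizer of the objective.*

*Proof.* We use a mountain-pass argument on the space of products $\Theta=X\otimes Y$. Sublevel sets are compact, since $J\ge\lambda\,\mathrm{tr}\,\Theta-\log\det\Theta$. Each block problem is coercive and strictly convex. So one FFP sweep is a continuous map $T$, and $J(T\Theta)<J(\Theta)$ unless $T\Theta=\Theta$.

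For small $\omega$, the set $\{J\le J_*\}$ only shrinks, and it still contains $X_*\otimes Y_*$ and $\Theta_0$. By Theorem 1 it splits into two disjoint nonempty compact pieces. Let $\Theta_1,\Theta_2$ minimize $J$ on these pieces. They are local minimizers, so $T$ fixes them.

Let $\bar J$ be the least level whose sublevel set has a component $\mathcal P$ containing both points. The least level is attained because nested compact connected sets have a connected intersection. We have $\bar J>J_*$.

The set $T(\mathcal P)$ is compact and connected, and it contains $\Theta_1$ and $\Theta_2$. By minimality, it meets $\{J=\bar J\}$, and each point of this intersection is fixed by $T$. The intersection is a nonempty proper closed subset of $T(\mathcal P)$, so it is not relatively open. One of its points is therefore a limit of points with $J<\bar J$, and is not a local minimizer. It is not a local maximizer either, since it strictly minimizes $J$ in each factor. □

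Theorem 1 of [1] states that there are no saddle points when the sample covariance is positive definite. Theorem 2 shows that this clause needs a further hypothesis.

## 7. CONCLUSION

With one Gaussian data matrix of comparable dimensions, the ℓ₁-penalized Kronecker likelihood typically has spurious local minima for every well-conditioned model of bounded degree and every penalty in the range (3). Their relative error diverges almost linearly in the dimension. A one-sample guarantee for FFP in this range must therefore restrict either the initialization or the iterates.

The results are asymptotic, and the trapped initializations depend on the data. We do not claim that FFP fails when started at the identity. The reflections we construct preserve one data matrix but not several, and the proof does not cover two or more samples.
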